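# SIDE: Side-Information Descent for Gradient Compression beyond the Hessian Trace

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhao, Xie, Fang and Lin state that SGD compressed by common Gaussian projections finds an $\epsilon$-stationary point in $O(d^{1/2}\epsilon^{-4})$ rounds when the Hessian is dominated by a matrix $A$ of small trace. The best analyses of such projections remove $d$ and pay for $\mathrm{tr}(A)$ instead. We show that the trace is not the limit. If each of $N$ nodes decodes messages with the help of its own stochastic gradients, then

$$\tilde O\Big(\frac{L\Delta\sigma^2}{N\epsilon^4}+\frac{L\Delta}{\epsilon^2}+\min\Big\{\frac{\mathrm{tr}(A)\Delta}{m\epsilon^2},\ \frac{\|A\|_F\,\sigma\Delta}{\sqrt m\,\epsilon^3}\Big\}\Big)$$

all-reduce rounds of $m$ words suffice when $A$ is known. When $A$ is unknown, the Frobenius bound holds with an additive start-up cost, and it can still beat the trace bound by a polynomial factor. We also prove lower bounds. The Frobenius term is optimal up to logarithms, decoding from the messages alone cannot avoid the trace, and some dimension-dependent cost is unavoidable when $A$ is unknown.

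## 1 Introduction

In data-parallel training, $N$ nodes sample from one data distribution and keep identical copies of a model in $\mathbb R^d$. Without compression, they find an $\epsilon$-stationary point in $O(K_0)$ rounds, where

$$K_0=\frac{L\Delta\sigma^2}{N\epsilon^4}+\frac{L\Delta}{\epsilon^2}.$$

Here $L$ is the smoothness constant, $\Delta$ the initial gap and $\sigma^2$ the gradient variance. We ask how many more rounds are needed when a round carries only $m\ll d$ words.

SEPARATE [1] transmits $m$ common Gaussian projections of the gradient. Its main result, Theorem 5.5, assumes $\nabla^2f\preceq A$ and states a rate of $O(d^{1/2}\epsilon^{-4})$. Trace-based analyses of random projections [2–5], combined with mini-batching, give the stronger bound

$$\tilde O\Big(K_0+\frac{\mathrm{tr}(A)\Delta}{m\epsilon^2}\Big).\tag{1}$$

Alternatively, one node can work alone for $O(L\Delta\sigma^2/\epsilon^4+L\Delta/\epsilon^2)$ rounds and then broadcast its answer. These are the best guarantees we know of in this model, and we take them as the benchmark.

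A long tail of small eigenvalues makes the trace large, so (1) can be dominated by the flattest directions. Yet a single flat direction supports a long descent, so the nodes can afford many samples before choosing one. After many samples, every node already knows the gradient fairly well. This suggests a principle:

**In flat directions, use communication to make the nodes agree on a gradient that each has already estimated.**

**Contribution.** We turn this principle into an algorithm, SIDE, and prove three results.

1. Under a subset of the assumptions of [1], and without knowing $A$, SIDE replaces $\mathrm{tr}(A)/m$ in (1) by a smaller spectral quantity, at an additive start-up cost (Theorem 5.4). On a spectrum with one outlier and a flat bulk, the benchmark $\epsilon^{-4}$ drops to $\epsilon^{-7/2}$. With polynomial-time decoding it drops to $\epsilon^{-11/3}$.
2. If $A$ is known, the start-up cost disappears and the bound is independent of $d$ (Theorem 5.6).
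3. The resulting dependence on $\|A\|_F$ is optimal up to logarithms among all protocols whose nodes output the same model (Theorem 6.1).

## 2 Related Work

**Communication-Efficient Training.** The trace bound for common Gaussian projections appears in CORE [2]. Related bounds in terms of intrinsic dimension appear in [3, 4]. Peng, Tang and Jia [5] show that $\mathrm{tr}(A)\Delta/\epsilon^2$ is optimal, in high dimension, for methods that observe only function values and gradient projections. Known smoothness matrices are used for compression in [9, 10]. Under scalar smoothness, [6] and [7] prove lower bounds for classes of compressors, and [8] gives upper bounds for a parameter server that are polynomial in $d$.

**Coding with Side Information.** Decoding against a correlated vector goes back to Wyner and Ziv [11] and was applied to gradients in [12, 13]. Davies et al. [12] include a scheme with a sublinear number of bits. Our two codes use standard devices: binning of a Poisson codebook [11, 15], and syndromes [14]. Our lower bound adapts the hypercontractive argument of Guruswami and Radhakrishnan [16] for agreement distillation. Agreement without any communication is replicable mean estimation [17].

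**Learned Subspaces.** Cosson et al. [18] enlarge a search subspace when it is exhausted. Peng et al. [5] add restarts and observe that orthonormal directions share one curvature budget, which is the idea behind our Lemma C.2. What we add is a hierarchy of such subspaces, its combination with side-information coding, and the resulting round complexities.

## 3 Hessian Spectrum and the Cost of Agreement

In one **round**, each node may draw one stochastic gradient. The nodes then perform one all-reduce: each contributes $m$ integers modulo $2^w$, and all receive the sum. A node broadcasts by having the others contribute zeros. Common randomness and local real arithmetic are free. For upper bounds we assume $w\ge C\log(2+NdL\Delta/\epsilon^2)$ for an absolute constant $C$.

Let $\nu=\sigma^2/\epsilon^2$. We will see that agreeing on $k$ coordinates of a gradient costs about

$$c(k)=\min\big\{k/m,\ (k/m)^a\,\nu^{1-a}\big\}$$

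extra rounds. Our best code has $a=1/2$, which is the default. A polynomial-time code has $a=2/3$. In both cases $c$ is nondecreasing and $c(2k)\le2c(k)$.

Let $\lambda_1\ge\dots\ge\lambda_d\ge0$ be the eigenvalues of $A$, and put $\bar\lambda_k=\frac1k\sum_{i\le k}\lambda_i$. Define

$$\Phi=\max_{1\le k\le d}\bar\lambda_k\,c(k),\qquad r=\min\Big\{d,\ \min_{1\le k\le d}\Big(k+\frac{\bar\lambda_k\Delta}{\epsilon^2}\Big)\Big\}.$$

For the Schatten norms with $q\ge1$, Hölder's inequality gives $\bar\lambda_k\le\|A\|_qk^{-1/q}$. Hence

$$\Phi\le\min\Big\{\frac{\mathrm{tr}(A)}m,\ \frac{\|A\|_{1/a}\,\nu^{1-a}}{m^a}\Big\},\qquad r\le1+\frac{2\sqrt{\mathrm{tr}(A)\Delta}}{\epsilon}.\tag{2}$$

For $a=1/2$, the second bound on $\Phi$ is $\|A\|_F\,\sigma/(\sqrt m\,\epsilon)$.

## 4 SIDE: Side-Information Descent

SIDE has two components. One agrees on the gradient inside a subspace. The other ensures that large subspaces are rarely needed.

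### 4.1 Side-Information Compressor

For small $k$, the nodes simply average their samples. For large $k$, each node forms an accurate private estimate. Node 1 rounds its estimate and broadcasts a short hash, from which the others recover the rounded vector using their own estimates.

**Lemma 4.1.** *Suppose that in each round every node can draw an independent sample from a distribution on $\mathbb R^k$ with mean $z$ and total variance at most $\sigma^2$. Let $\|z\|\le G$, $0<\gamma\le G$ and $2^w\ge20NkG/\gamma$. For $a\in\{1/2,2/3\}$ and every integer $\ell\ge1$, there is a protocol with*

$$O\Big(\ell\Big[1+\frac{\sigma^2}{N\gamma^2}+\min\Big\{\frac km,\ \Big(\frac km\Big)^a\Big(\frac{\sigma^2}{\gamma^2}\Big)^{1-a}\Big\}\Big]\Big)$$

*rounds after which, with probability at least $1-4Ne^{-\ell}$, all nodes hold the same $y$ and $\|y-z\|\le\gamma$. For $a=2/3$ it uses polynomially many arithmetic operations.*

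The proof is in Appendix B. For a subspace $W$ with a common orthonormal basis, $\mathrm{Agree}(W)$ denotes this protocol applied to the projections onto $W$ of stochastic gradients at the current model $\theta$. It estimates $\Pi_W\nabla f(\theta)$, where $\Pi_W$ is the orthogonal projector. We set $\mathrm{Agree}(\{0\})=0$.

**Remark 4.2.** Side information helps only when every node draws at least $\sigma^2/\gamma^2$ samples. Doing so at every step would forfeit the speedup in $N$, which is why a second component is needed.

### 4.2 Nested Subspaces

The nodes maintain subspaces $V_0\subseteq\dots\subseteq V_J$ and look for descent in the smallest ones first. A useful direction is added to the next smaller subspace, where it is cheaper to revisit.

---

**Algorithm 1** SIDE

**Require:** $\theta=\theta^0$; $L,\Delta,\sigma,\epsilon$; failure probability $p\in(0,1)$.

Set $J=\lfloor\log_2d\rfloor+1$, $\gamma=\epsilon/(10\sqrt J)$, $T=L\Delta/\gamma^2$, $G=\sqrt{2L\Delta}$ and $\ell=\lceil\ln(4N(J+1)(T+1)/p)\rceil$.

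Set $V_0=\dots=V_{J-1}=\{0\}$ and $V_J=\mathbb R^d$. Then repeat:

- STEP 1. For $j=1,\dots,J$, compute $y=\mathrm{Agree}(V_j\cap V_{j-1}^\perp)$. Stop at the first $j$ with $\|y\|>6\gamma$ and put $u=y/\|y\|$. If there is no such $j$, **return** $\theta$.
- STEP 2. Set $\theta\leftarrow\theta-(\gamma/L)u$. Repeat this step until $\langle\mathrm{Agree}(\mathrm{span}\,u),u\rangle\le3\gamma$ at the new point.
- STEP 3. Set $V_{j-1}\leftarrow V_{j-1}+\mathrm{span}\,u$.
- STEP 4. If $\dim V_{j-1}=2^{j-1}$, reset $V_0,\dots,V_{j-1}$ to $\{0\}$.

---

## 5 Convergence Guarantee

We minimize a possibly non-convex $f\in C^2(\mathbb R^d)$ with $f(\theta^0)-\inf f\le\Delta$. The notation $\tilde O$ hides powers of $\log(2+NdL\Delta/(p\epsilon^2))$.

**Definition 5.1** (Success). *A protocol succeeds if all nodes output the same $\theta$ and $\|\nabla f(\theta)\|\le\epsilon$.*

**Assumption 5.2** (Bounded variance). *At each $\theta$, all nodes draw fresh independent stochastic gradients $g$ from the same distribution, with $\mathbb Eg=\nabla f(\theta)$ and $\mathbb E\|g-\nabla f(\theta)\|^2\le\sigma^2$.*

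**Assumption 5.3** (Hessian domination). *There is a matrix $0\preceq A\preceq LI$ with $\nabla^2f(\theta)\preceq A$ for all $\theta$.*

Both assumptions are used in [1], where $A\preceq LI$ enters in equation (47). We need neither its bound on $\|g\|_\infty$ nor a lower bound on the Hessian. Considering a gradient step with step size $1/L$ shows that

$$\|\nabla f(\theta)\|^2\le2L\Delta\quad\text{whenever }f(\theta)\le f(\theta^0).\tag{3}$$

We may therefore assume $\epsilon^2\le2L\Delta$. The following theorems hold for both values of $a$ and are proved in Appendix C.

**Theorem 5.4** (Unknown $A$). *Under Assumptions 5.2 and 5.3, with probability at least $1-p$, Algorithm 1 succeeds within*

$$\tilde O\Big(K_0+\frac{\Phi\Delta}{\epsilon^2}+r\,c(d)\Big)\tag{4}$$

*rounds. If $\mathrm{tr}(A)$ is given, as it is in [1], then alternating Algorithm 1 with Gaussian sketching achieves the smaller of (1) and (4).*

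**Remark 5.5.** We always have $\Phi\le Lc(d)$ and $r\le1+L\Delta/\epsilon^2$. Tracking only $d$, $N$ and $\epsilon$, bound (4) is thus at most $\tilde O(\epsilon^{-4}/N+d^{1/2}\epsilon^{-3})$. This improves the rate $d^{1/2}\epsilon^{-4}$ of [1] without any condition on the trace.

For the second theorem, let $d_\epsilon$ be the number of eigenvalues above $\epsilon^2/(4\Delta)$. Put $\Psi=\max_{k\le d_\epsilon}\lambda_kc(k)$, with $\Psi=0$ if $d_\epsilon=0$. Then $\Psi\le\Phi$.

**Theorem 5.6** (Known $A$). *Suppose also that the nodes know $A$. With probability at least $1-p$, a version of Algorithm 1 with fixed subspaces succeeds within $\tilde O(K_0+\Psi\Delta/\epsilon^2)$ rounds. Here $d_\epsilon$ replaces $d$ in the logarithms and in the word size. In particular, if $a=1/2$ and $\|A\|_F\le F$, the number of rounds is*

$$\tilde O\Big(K_0+\min\Big\{\frac{F^2\Delta^2}{m\epsilon^4},\ \frac{F\sigma\Delta}{\sqrt m\,\epsilon^3}\Big\}\Big),\tag{5}$$

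*independently of $d$.*

**Remark 5.7.** Take $L,\Delta,\sigma,m$ of order one and $N=\epsilon^{-1}$, so that $K_0\asymp\epsilon^{-3}$. Up to logarithms, the bounds compare as follows.

| Spectrum | Is $A$ known? | One node | Trace bound (1) | SIDE, $a=2/3$ | SIDE, $a=1/2$ |
|---|---|---|---|---|---|
| $\lambda_1=1$, all other $\lambda_i=\epsilon$, $d=\epsilon^{-3}$ | no | $\epsilon^{-4}$ | $\epsilon^{-4}$ | $\epsilon^{-11/3}$ | $\epsilon^{-7/2}$ |
| $\lambda_i=i^{-1/2}$, $d=\epsilon^{-4}$ | yes | $\epsilon^{-4}$ | $\epsilon^{-4}$ | $\epsilon^{-10/3}$ | $\epsilon^{-3}$ |

In the first row, $\bar\lambda_k\le1/k+\epsilon$, so $\Phi=O(1+\epsilon\,c(d))$ and $r=O(1/\epsilon)$. In the second row, SIDE with $a=1/2$ matches the uncompressed rate using $O(1)$ words per round.

## 6 Lower Bounds

The following bounds apply to arbitrary protocols in the model of Section 3. The nodes may query different points and use unlimited computation. Put

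$$\underline c(k)=\min\Big\{\frac k{mw},\ \sqrt{\frac{k\nu}{mw}}\Big\}.$$

**Theorem 6.1.** *Let $N\ge2$, $\sigma\ge13\epsilon$ and $\mu:=320\epsilon^2/\Delta\le\min\{L,F\}$. Consider a protocol with $K\ge1$ rounds that succeeds with probability at least $1/2$ on every instance of the class specified below.*

*(a) For the known matrix $A=\mu I_d$ with $d=\lfloor F^2/\mu^2\rfloor$, which has $\|A\|_F\le F$,*

$$K=\Omega\Big(\min\Big\{\frac{F^2\Delta^2}{mw\,\epsilon^4},\ \frac{F\sigma\Delta}{\sqrt{mw}\,\epsilon^3}\Big\}\Big).$$

*(b) In the setting of (a), suppose the output depends only on the all-reduce results and the common randomness. Then*

$$K=\Omega\Big(\frac{\mathrm{tr}(A)\Delta}{mw\,\epsilon^2}\Big)=\Omega\Big(\frac{F^2\Delta^2}{mw\,\epsilon^4}\Big).$$

*(c) In any dimension $d$, if $A$ is unknown and ranges over all $0\preceq A\preceq LI$ with $\|A\|_F\le F$, then*

$$K=\Omega\big(\underline c\big(\min\{d,\ \sqrt d\,F\Delta/\epsilon^2\}\big)\big).$$

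The proof is in Appendix D.

**Remark 6.2.** For logarithmic word size, part (a) matches the communication term in (5). Thus (5) is minimax optimal up to logarithms whenever that term dominates $K_0$. Part (b) covers finite-precision versions of SEPARATE and CORE, with any error feedback and any number of nodes. Part (c) shows that (5) cannot hold for unknown $A$ without some dependence on $d$.

## 7 Conclusion

The Hessian trace limits compressors that reconstruct the update from the messages alone. Using local gradients in the decoder gives a Frobenius-norm bound, which is tight when the dominating matrix is known. For an unknown matrix, a gap remains between the start-up cost in (4) and Theorem 6.1(c).

## References

[1] H. Zhao, X. Xie, C. Fang, Z. Lin. SEPARATE: A simple low-rank projection for gradient compression in modern large-scale model training process. ICLR, 2025.

[2] P. Yue, H. Zhao, C. Fang, D. He, L. Wang, Z. Lin, S.-C. Zhu. CORE: Common random reconstruction for distributed optimization with provable low communication complexity. arXiv:2309.13307.

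[3] M. Shrivastava, B. Isik, Q. Li, S. Koyejo, A. Banerjee. Sketching for distributed deep learning: A sharper analysis. NeurIPS, 2024.

[4] Z. Chen, Q. Li, A. Banerjee. Sketched adaptive federated deep learning: A sharp convergence analysis. arXiv:2411.06770.

[5] Y. Peng, Z. Tang, W. Jia. Lower bounds for smooth nonconvex zeroth-order optimization: The price of determinism under low curvature trace. arXiv:2610.27550.

[6] X. Huang, Y. Chen, W. Yin, K. Yuan. Lower bounds and nearly optimal algorithms in distributed learning with communication compression. arXiv:2206.03665.

[7] A. Tyurin. Proving the limited scalability of centralized distributed optimization via a new lower bound construction. arXiv:2506.23836.

[8] G. Begunov, A. Tyurin. Scalable distributed stochastic optimization via bidirectional compression: Beyond pessimistic limits. arXiv:2605.07795.

[9] M. Safaryan, F. Hanzely, P. Richtárik. Smoothness matrices beat smoothness constants. NeurIPS, 2021.

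[10] H. Li, A. Karagulyan, P. Richtárik. Det-CGD: Compressed gradient descent with matrix stepsizes for non-convex optimization. ICLR, 2024.

[11] A. Wyner, J. Ziv. The rate-distortion function for source coding with side information at the decoder. IEEE Trans. Inf. Theory, 1976.

[12] P. Davies, V. Gurunathan, N. Moshrefi, S. Ashkboos, D. Alistarh. New bounds for distributed mean estimation and variance reduction. arXiv:2002.09268.

[13] P. Mayekar, S. Jha, A. T. Suresh, H. Tyagi. Wyner–Ziv estimators for distributed mean estimation with side information and optimization. arXiv:2011.12160.

[14] S. Pradhan, K. Ramchandran. Distributed source coding using syndromes (DISCUS). IEEE Trans. Inf. Theory, 2003.

[15] C. T. Li, V. Anantharam. A unified framework for one-shot achievability via the Poisson matching lemma. IEEE Trans. Inf. Theory, 2021.

[16] V. Guruswami, J. Radhakrishnan. Tight bounds for communication-assisted agreement distillation. CCC, 2016.

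[17] M. Hopkins, R. Impagliazzo, D. Kane, S. Liu, C. Ye. Replicability in high dimensional statistics. arXiv:2406.02628.

[18] R. Cosson, A. Jadbabaie, A. Makur, A. Reisizadeh, D. Shah. Low-rank gradient descent. IEEE Open J. Control Systems, 2023.

[19] A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization.* Wiley, 1983.

[20] N. Halko, P.-G. Martinsson, J. Tropp. Finding structure with randomness. SIAM Review, 2011.

[21] R. O'Donnell. *Analysis of Boolean Functions.* Cambridge University Press, 2014.

## A Discussion

**Compared with SEPARATE.** We compare with Theorem 5.5 of [1] as stated and use none of its lemmas. Its equation (27) treats the expected norm of a mean-zero compression error as zero, which unbiasedness does not justify. Our results concern a different algorithm, and we do not address the Adam-type theorem of [1].

**Guarantee in Expectation.** Suppose $\nabla f$ is $L$-Lipschitz, and allow each node at most $T$ steps. Every output then satisfies $\|\nabla f\|\le G+T\gamma$. Choosing $p=\epsilon^2/(G+T\gamma)^2$ gives $\mathbb E\|\nabla f\|^2\le2\epsilon^2$ with the same bounds up to logarithms.

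**Computation.** The code with $a=1/2$ searches a random codebook and is not efficient. The code with $a=2/3$ is efficient. Both versions store bases of the subspaces $V_j$. We make no empirical claims.

## B Properties of the Side-Information Compressor

*Proof of Lemma 4.1.* We use the following selection rule [19]. Take $8\ell$ independent estimates, each within $\delta/3$ of $z$ with probability at least $3/4$. Select the first that is within $2\delta/3$ of more than half of them. By Hoeffding's inequality, with probability at least $1-e^{-\ell}$, more than half of the estimates are within $\delta/3$ of $z$. In that case the selection exists and is within $\delta$ of $z$.

Write $\nu_\gamma=\sigma^2/\gamma^2$.

**Case 1: $k/m\le\nu_\gamma$.** Each node averages $B=\lceil144\nu_\gamma/N\rceil$ samples. It rounds each coordinate to the nearest multiple of $\gamma/(3\sqrt k)$, which moves the vector by at most $\gamma/6$. The resulting integers are summed in $\lceil k/m\rceil$ rounds.

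By Markov's inequality, with probability at least $3/4$ the unrounded global average is within $\gamma/6$ of $z$. The rounded average is then within $\gamma/3$. Its integer sums have magnitude at most $4N\sqrt kG/\gamma<2^{w-1}$, so they are read correctly modulo $2^w$. Repeat $8\ell$ times and apply the selection rule with $\delta=\gamma$.

**Case 2: $k/m>\nu_\gamma$.** Put $q=(k/m)^a\nu_\gamma^{1-a}$, $B=1+\lceil144q\rceil$ and $\delta=6\sigma/\sqrt B$. Then

$$\delta^2/\gamma^2\le\tfrac14(m\nu_\gamma/k)^a\le\tfrac14.\tag{6}$$

Each node $n$ applies the selection rule to $8\ell$ private averages of $B$ samples and obtains $z_n$. Except with probability $Ne^{-\ell}$, we have $\|z_n-z\|\le\delta\le\gamma/2$ for all $n$. Condition on such vectors. It remains to agree on a point within $R=\gamma/2$ of $z_1$.

*The code for $a=1/2$.* Draw a common Poisson process on $\mathbb R^k$ with $\ell$ expected points per ball of radius $R$. Give its points independent uniform labels of

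$$b=\lceil(16k\delta^2/\gamma^2+3\ell)/\ln2\rceil$$

bits. Node 1 chooses a point $y$ uniformly among those in the ball $\mathcal B(z_1,R)$ and broadcasts its label. The ball is empty with probability $e^{-\ell}$. Otherwise $y$ is uniformly distributed in it. Node $n$ looks for a point with this label in $\mathcal B(z_n,R')$, where

$$R'^2=R^2+8\delta^2+2\ell R^2/k.$$

For $0\le t\le1$, the cap $\{x:\|x\|\le1,\ x_1\ge t\}$ lies in a ball of radius $\sqrt{1-t^2}$. Its relative volume is therefore at most $e^{-kt^2/2}$, and for $t>1$ it is empty. Since $\|z_1-z_n\|\le2\delta$, except with probability $e^{-\ell}$ we have

$$\|y-z_n\|^2\le R^2+4\delta R\sqrt{2\ell/k}+4\delta^2\le R'^2.$$

The expected number of points in $\mathcal B(z_n,R')$ is

$$\ell(R'/R)^k\le\exp(16k\delta^2/\gamma^2+2\ell).$$

The labels are independent of the positions and of the choice of $y$. Hence another point in this ball shares the label of $y$ with probability at most $e^{-\ell}$. Summing over nodes, the total failure probability is at most $4Ne^{-\ell}$. By (6), $k\delta^2/\gamma^2\le mq/4$, so the broadcast takes $O(q+\ell)$ rounds.

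*The code for $a=2/3$.* Let $h=R/\sqrt k$ and draw a common uniform $U\in[0,1)^k$. Set $Z_n=\lfloor z_n/h+U\rfloor$ coordinatewise, so that $\|hZ_1-z_1\|\le R$.

The number $H$ of coordinates where $Z_1$ and $Z_n$ differ is a sum of independent indicators, and

$$\mathbb EH\le\|z_1-z_n\|_1/h\le4k\delta/\gamma.$$

Since $\mathbb Ee^H\le e^{2\mathbb EH}$, we have $H\le b:=\lceil8k\delta/\gamma+\ell\rceil$ except with probability $e^{-\ell}$.

Fix a public prime $P\in(2^{w-1},2^w)$. It exceeds both $k$ and $2\|Z_1\|_\infty$. Node 1 broadcasts the $2b$ sums $\sum_{i=1}^kZ_{1,i}\,i^t\bmod P$ for $0\le t<2b$. Node $n$ subtracts its own sums and obtains the Reed–Solomon syndrome of the $b$-sparse vector $Z_1-Z_n$. Any set of at most $2b$ columns of this Vandermonde system is independent, so the syndrome determines that vector modulo $P$. Berlekamp–Massey decoding finds it in polynomial time.

All nodes output $y=hZ_1$. The total failure probability is at most $2Ne^{-\ell}$. By (6), $k\delta/\gamma\le mq/2$, so the broadcast again takes $O(q+\ell)$ rounds. ∎

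## C Deferred Proofs in Section 5

### C.1 Useful Lemmas

Call an execution *good* as long as every call to Agree has returned a common vector with error at most $\gamma$. The *level* of an iteration is the index $j$ selected in STEP 1.

**Lemma C.1.** *In a good execution, every step decreases $f$ by at least $\gamma^2/L$, so there are at most $T$ steps. A completed iteration with direction $u$ makes at least $L/(u^\top Au)$ steps.*

*Proof.* The iteration starts with $\langle\nabla f,u\rangle\ge\|y\|-\gamma>5\gamma$. Every later step starts with $\langle\nabla f,u\rangle>2\gamma$. Each step therefore decreases $f$ by at least $2\gamma^2/L-\gamma^2/(2L)$.

The iteration ends with $\langle\nabla f,u\rangle\le4\gamma$. By Assumption 5.3, one step lowers this slope by at most $(\gamma/L)\,u^\top Au$. The total drop exceeds $\gamma$, which gives the claim. ∎

**Lemma C.2.** *If $k$ completed iterations of a good execution have orthonormal directions, they make at least $Lk/\bar\lambda_k$ steps in total.*

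*Proof.* Ky Fan's inequality gives $\sum_iu_i^\top Au_i\le k\bar\lambda_k$. By Lemma C.1 and Cauchy–Schwarz, the number of steps is at least $\sum_iL/(u_i^\top Au_i)\ge Lk^2/(k\bar\lambda_k)$. ∎

Give an iteration of level $j$ the *weight* $c(2^{j-1})$, and let $S$ be the total weight of the execution.

**Lemma C.3.** *With probability at least $1-p$, the whole execution is good. In that case its output satisfies $\|\Pi_{V_J}\nabla f\|^2\le\epsilon^2/2$, and it takes $\tilde O(K_0+S+c(\dim V_J))$ rounds.*

*Proof.* STEP 3 preserves nesting because $u\in V_j$. STEP 4 ensures that $\dim V_j<2^j$ at the start of every iteration.

While the execution is good, $f$ decreases, so (3) gives $\|\nabla f\|\le G$ and Lemma 4.1 applies. Every iteration before the final search makes a step. Thus at most $(J+1)(T+1)$ calls occur up to and including the first failure. A union bound gives the stated probability.

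At the output, each of the $J$ orthogonal components of $\Pi_{V_J}\nabla f$ has norm at most $7\gamma$, and $49J\gamma^2\le\epsilon^2/2$.

A call in dimension $k$ costs $O(\ell J(1+\nu/N+c(k)))$ rounds. The terms $1+\nu/N$, together with all calls in STEP 2, contribute $\tilde O(K_0)$. The terms $c(k)$ in a search that ends at level $j$ sum to at most $2Jc(2^{j-1})$. In the final search they sum to at most $Jc(\dim V_J)$. ∎

### C.2 Proof of Theorem 5.4

Since $V_J=\mathbb R^d$, Lemma C.3 shows that a good execution succeeds. We now bound $S$.

Split the iterations of level $j$ into *blocks*, separated by the resets of $V_{j-1}$. Each new direction is orthogonal to $V_{j-1}$, which contains the earlier directions of its block. The directions in a block are therefore orthonormal. There are three kinds of block.

*Full blocks* reach size $k=2^{j-1}\le d$ and trigger their own reset. If such a block makes $t$ steps, Lemma C.2 bounds its weight by

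$$k\,c(k)\le\bar\lambda_kc(k)\,t/L\le\Phi t/L.$$

Full blocks thus have total weight at most $\Phi T/L$.

*Interrupted blocks* are ended by the reset of a full block of a higher level. A full block of level $j$ interrupts at most one block at each level $i<j$. Their combined weight is at most

$$\sum_{i<j}2^{i-1}c(2^{i-1})\le2^{j-1}c(2^{j-1}),$$

which is the weight of that full block. Interrupted blocks therefore also weigh at most $\Phi T/L$ in total.

*Open blocks* remain at termination, at most one per level. By Lemmas C.1 and C.2, the size $s$ of a nonempty open block satisfies $s\le\bar\lambda_s\Delta/\gamma^2$. The sequence $\bar\lambda_k$ is nonincreasing, so for every $k\le d$,

$$s\le\max\{k,\ 100J\bar\lambda_k\Delta/\epsilon^2\}.$$

Also $s\le d$, and hence $s\le100Jr$.

Altogether,

$$S\le200J\,\Phi\Delta/\epsilon^2+100J^2\,r\,c(d).$$

Lemma C.3 now gives (4).

**The sketching run.** For the last assertion we verify the benchmark (1) in our model. This argument is standard. Let $k=\lceil\mathrm{tr}(A)/L\rceil+C\ell$ for a large absolute integer $C$. At each iteration, draw a fresh common $\Xi\in\mathbb R^{d\times k}$ with independent $N(0,1/k)$ entries. If $k\ge d$, use $\Xi=I_d$ instead.

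Let $\Sigma$ be the noise covariance at the current point. Gordon's bound [20, Proposition 10.1] gives $\mathbb E\|A^{1/2}\Xi\|\le\sqrt L+\sqrt{\mathrm{tr}(A)/k}$. By Gaussian concentration, with probability at least $1-4e^{-\ell}$,

$$\tfrac12\|\nabla f\|\le\|\Xi^\top\nabla f\|\le2\|\nabla f\|,\qquad\|\Sigma^{1/2}\Xi\|_F\le2\sigma,\qquad\|A^{1/2}\Xi\|\le3\sqrt L.$$

Use Lemma 4.1 to obtain $y$ within $\epsilon/8$ of $\Xi^\top\nabla f$. If $\|y\|\le3\epsilon/8$, stop, since then $\|\nabla f\|\le\epsilon$. Otherwise $u=\Xi y/\|y\|$ satisfies $\langle\nabla f,u\rangle\ge\epsilon/4$ and $u^\top Au\le9L$. The step $-\epsilon u/(36L)$ then decreases $f$ by at least $\epsilon^2/(288L)$.

There are $O(L\Delta/\epsilon^2)$ iterations of $\tilde O(1+\nu/N+k/m)$ rounds each, and a logarithmic $\ell$ suffices for the union bound. This proves (1). Finally, run separate copies of the two methods in alternate rounds, each with failure probability $p/2$, and return the first output. ∎

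### C.3 Proof of Theorem 5.6

Put $\lambda=\epsilon^2/(4\Delta)$. At a point with $f(\theta)\le f(\theta^0)$, let $g_\perp$ be the component of $\nabla f(\theta)$ orthogonal to the top $d_\epsilon$ eigenvectors. Assumption 5.3 gives

$$f(\theta-g_\perp/\lambda)\le f(\theta)-\|g_\perp\|^2/(2\lambda).$$

Hence $\|g_\perp\|^2\le2\lambda\Delta=\epsilon^2/2$. If $d_\epsilon=0$, return $\theta^0$.

Otherwise set $J=\lfloor\log_2d_\epsilon\rfloor+1$, let $V_j$ be spanned by the top $\min\{2^j-1,d_\epsilon\}$ eigenvectors, and omit STEPS 3 and 4. Lemmas C.1 and C.3 still apply. Together with the bound on $g_\perp$, they show that a good execution succeeds.

A direction of level $j$ has $u^\top Au\le\lambda_k$, where $k=2^{j-1}\le d_\epsilon$. If its iteration makes $t$ steps, Lemma C.1 gives $c(k)\le\Psi/\lambda_k\le\Psi t/L$. Thus $S\le\Psi T/L$. Also $c(d_\epsilon)\le\Psi/\lambda=4\Psi\Delta/\epsilon^2$. This proves the first bound.

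If $\|A\|_F\le F$, then $\lambda_k\le F/\sqrt k$ and $\sqrt{d_\epsilon}\le4F\Delta/\epsilon^2$. For $a=1/2$ we obtain $\Psi\le\min\{F\sqrt{d_\epsilon}/m,\ F\sqrt{\nu/m}\}$, which gives (5). ∎

## D Deferred Proof in Section 6

We use Gaussian hypercontractivity in its two-function form [21, Chapter 11]. If $X_1,X_2$ are $\rho$-correlated standard Gaussian vectors with $0\le\rho<1$, then for measurable sets $S_1,S_2$,

$$\Pr(X_1\in S_1,\ X_2\in S_2)\le\big(\Pr(X_1\in S_1)\Pr(X_2\in S_2)\big)^{1/(1+\rho)}.\tag{7}$$

Fix $\alpha\in(0,1/4]$ and put $k=\alpha^2d$. We construct a family of instances that forces $K=\Omega(\underline c(k))$. We may assume $d\ge8$, since otherwise all claims follow from $K\ge1$.

**The instances.** Let $R=8\epsilon$, $D=\Delta/2$ and $\theta^0=0$. For $v\in\mathbb R^d$, define

$$\psi(\theta)=\sqrt{D^2+\alpha^2R^2\|\theta\|^2},\qquad f_v(\theta)=D\ln\Big(1+e^{(\psi(\theta)-\langle v,\theta\rangle)/D}\Big).$$

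Then $f_v\ge0$ and $f_v(0)\le\Delta$. The gradient is $\nabla f_v=\pi\cdot(\nabla\psi-v)$, where $\pi=\pi(\theta)\in(0,1)$ is the logistic function of $(\psi-\langle v,\theta\rangle)/D$. Since $\|\nabla\psi\|\le\alpha R$ and $0\preceq\nabla^2\psi\preceq(\alpha^2R^2/D)I$,

$$\nabla^2f_v=\frac{\pi(1-\pi)}D(\nabla\psi-v)(\nabla\psi-v)^\top+\pi\nabla^2\psi\ \preceq\ A_v:=\frac{vv^\top+3\alpha^2R^2I}{\Delta}.$$

Call $v$ *admissible* if $R/2\le\|v\|\le2R$. For such $v$ we have $A_v\preceq\mu I$ and $\|\nabla f_v\|\ge2\epsilon\pi$. An $\epsilon$-stationary point must then have $\pi\le1/2$, and so

$$\langle v,\theta\rangle\ge\psi(\theta)>\alpha R\|\theta\|.\tag{8}$$

The oracle returns $\chi\cdot(\nabla\psi(\theta)-Z)$. Here $Z\sim N(v,\frac{\sigma^2}{2d}I)$, and $\chi$ is an independent Bernoulli variable with mean $\pi(\theta)$. This oracle is unbiased. For admissible $v$, its variance is at most $\frac14(9R/4)^2+\sigma^2/2=81\epsilon^2+\sigma^2/2\le\sigma^2$.

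Draw $v\sim N(0,\frac{R^2}dI)$. By Chebyshev's inequality, $v$ is admissible with probability at least $1/2$. Hence, with probability at least $1/4$, nodes 1 and 2 output the same point and it satisfies (8).

**Fixing a transcript.** Let $B=\max\{K,\lceil\nu\rceil\}$. For $n=1,2$, draw in advance $B$ copies of $Z$ for node $n$, and let $X_n$ be their mean. Condition on all random seeds of the protocol and on the deviations of these copies from their means. These variables are independent of $(v,X_1,X_2)$.

Put $s^2=\sigma^2/(2B)\le R^2$ and $\rho=R^2/(R^2+s^2)$. The vectors $X_1,X_2$ are centered and $\rho$-correlated, with coordinate variance at most $2R^2/d$. The vector $v-\rho X_n$ is independent of $X_n$ and has coordinate variance at most $R^2/d$.

Let a *transcript* consist of the $K$ all-reduce results and the bits $\chi$ drawn at nodes 1 and 2. There are at most $2^{K(mw+2)}$ transcripts. Fix one and simulate node $n$ as if it had occurred. The node's output, normalized to a unit vector $Y_n$, is then a function of $X_n$ alone. If the output is zero, choose $Y_n$ to be a fixed unit vector. We bound the probability of

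$$E=\{Y_1=Y_2,\ \langle v,Y_1\rangle\ge\alpha R\}.$$

**Bounding agreement.** For each $n$, conditioning on $X_n$ gives

$$\Pr\big(\langle v-\rho X_n,Y_n\rangle\ge\alpha R/2\big)\le e^{-k/8}.$$

Outside these two events, $E$ implies that $X_1\in S_{1,y}$ and $X_2\in S_{2,y}$ for some unit vector $y$, where

$$S_{n,y}=\{x:Y_n(x)=y,\ \langle x,y\rangle\ge\alpha R/2\}.$$

Only the countably many atoms $y$ of $Y_1$ contribute. Indeed, agreement outside the atoms has probability zero under the product of the two marginal laws, and the joint law is absolutely continuous with respect to that product.

Let $p_{n,y}=\Pr(X_n\in S_{n,y})$. A Gaussian tail bound gives $p_{n,y}\le e^{-k/16}$, and disjointness gives $\sum_yp_{n,y}\le1$. Put $\kappa=(1-\rho)/(1+\rho)$, so that $1/(1+\rho)=(1+\kappa)/2$. By (7) and Cauchy–Schwarz,

$$\Pr(E)\le2e^{-k/8}+e^{-\kappa k/16}\sum_y\sqrt{p_{1,y}p_{2,y}}\le3e^{-\kappa k/16}.$$

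Take a union bound over transcripts and average over the conditioning. This gives

$$\tfrac14\le3\cdot2^{K(mw+2)}e^{-\kappa k/16},$$

so $Kmw=\Omega(\kappa k)$. Moreover,

$$\kappa=\frac{s^2}{2R^2+s^2}\ge\frac{\nu}{384B}\ge\frac1{768}\min\Big\{1,\frac\nu K\Big\}.$$

It follows that $K=\Omega(\underline c(k))$.

**The three parts.** For (a), take $\alpha=1/4$. All admissible instances are dominated by $\mu I_d$, and $k=d/16=\Theta(F^2\Delta^2/\epsilon^4)$.

For (b), use the same instances. Once the all-reduce results and the common randomness are fixed, the normalized output $Y$ is a fixed vector, and $\Pr(\langle v,Y\rangle\ge\alpha R)\le e^{-k/2}$. Thus $1/4\le2^{Kmw}e^{-k/2}$, and $K=\Omega(d/(mw))$. Finally, $d=\mathrm{tr}(A)/\mu$.

For (c), take $\alpha^2=\min\{1/16,\ F\Delta/(960\epsilon^2\sqrt d)\}$. For admissible $v$,

$$\|A_v\|_F\le(256+192\alpha^2\sqrt d)\,\epsilon^2/\Delta\le F.$$

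These instances belong to the class, and $k=\Theta(\min\{d,\sqrt d\,F\Delta/\epsilon^2\})$. ∎
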